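# Polynomial Threshold Degree Is EXP-Complete

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the complexity of finding the least degree of a real polynomial that sign-represents a given Boolean function. For every small $\epsilon>0$, it is EXP-complete to decide whether a polynomial-size DNF formula on $n$ variables has threshold degree at most $n^{\epsilon}$ or at least $n^{1/3-\epsilon}$. The exponent $1/3$ is best possible. Given a truth table, approximating the threshold degree within any constant factor is P-complete. It follows that, unless EXP = PSPACE, some DNF formulas of nearly maximal threshold degree have no explicit dual solution proving even a lower bound of $n^\epsilon$.

**Keywords:** polynomial threshold functions, degree, duality, DNF, hardness of approximation

## 1. INTRODUCTION

A real polynomial $p$ *sign-represents* a function $f:\{0,1\}^n\to\{-1,1\}$ if $p(x)f(x)>0$ for all $x$. The least degree of such a polynomial is the *threshold degree* $\mathrm{thr}(f)$. Upper bounds on this quantity give learning algorithms, and lower bounds give circuit, communication and oracle separations.

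The statement $\mathrm{thr}(f)\le d$ asserts the feasibility of a linear program with $2^n$ constraints. O'Donnell and Servedio [17] proved their lower bound for the AND of two majorities by writing down an explicit solution to the dual program, and this has since become a standard method. Duality guarantees that every true lower bound has a dual solution. It does not guarantee that anyone can write the solution down.

In this paper we ask whether the constructive method is complete. *If a simple formula has high threshold degree, must some explicit dual solution prove this, at least up to a polynomial loss?* We show that the answer is no unless EXP = PSPACE. The reason is that these very special linear programs can simulate arbitrary computations.

### 1.1 Previous work

The extremal behavior of threshold degree is well understood. Minsky and Papert [14] gave a DNF formula of threshold degree $\Omega(n^{1/3})$. Klivans and Servedio [11] showed that every $s$-term DNF formula has threshold degree $O(n^{1/3}\log s)$. Dual constructions in the line of [17] led to a tight bound for the AND of two majorities [21] and to constant-depth circuits of threshold degree $\Omega(n^{1-\epsilon})$ [22].

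Much less is known about finding the threshold degree of a given function.

- Deciding whether a DNF formula has threshold degree at most 1 is coNP-complete [10]. For monotone DNF formulas it takes polynomial time [19]. We know of no earlier hardness result for threshold degree beyond the level of NP and coNP.
- Aaronson [1] gave algorithms that compute query measures from a truth table. Threshold degree can be computed from a truth table in polynomial time by linear programming.
- Loff and Milovanov [13] showed that decision tree depth is PSPACE-complete to compute from a circuit, and $\mathrm{NC}^1$-hard to compute from a truth table. In proof complexity, Berkholz [5] showed that computing resolution width exactly is EXP-complete.

### 1.2 Our results

- It is EXP-complete to distinguish polynomial-size DNF formulas with $\mathrm{thr}(f)\le n^\epsilon$ from those with $\mathrm{thr}(f)\ge n^{1/3-\epsilon}$ (Theorem 7). So, unconditionally, no polynomial-time algorithm does this. By the upper bound of [11], the exponent $1/3$ cannot be increased.
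- Given a truth table, it is P-complete to approximate threshold degree within any constant factor (Theorem 13).
- Unless EXP = PSPACE, both explicit dual solutions and explicit polynomials can miss the true degree by this whole gap (Theorem 15). The notion of explicitness is generous, and the hypothesis is necessary.
- Unless EXP = PSPACE, no measure computable in polynomial space is polynomially related to threshold degree (Corollary 16). In contrast, Nisan and Szegedy [16] showed that approximate degree is polynomially related to block sensitivity.

### 1.3 Our techniques

We encode a computation as exponentially many constraints of the form "$u$ ranks below $v$ or below $w$." These are the AND/OR precedence constraints of scheduling theory [15]. An input to our function lists some items, together with a certificate. The certificate can be reached from every listed item that has not been shown to rank below another. If the constraints admit a ranking, then a low-degree polynomial with very large coefficients finds the top item and checks the certificate. Using pointers and certificates to make a function total is an idea from [9, 2].

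If there is no ranking, we treat a supposed low-degree polynomial $p$ as a faulty memory. By Markov's inequality, each attempt to write either succeeds and barely changes $p$, or can be replaced by a move that ruins a memory row and multiplies $|p|$ by a large constant. We store the certificate in a data structure that recovers cheaply from such faults. A write that changes the value of the function must fault. So $|p|$ keeps growing, although we start the process not far below its maximum.

Forcing repeated growth by Markov's inequality is Beigel's method for ODD-MAX-BIT [4]. Podolskii [20] used growth arguments over long orderings to prove weight lower bounds that survive a large increase in degree. Those arguments bound coefficients. In ours the growth can never stop, and this gives a degree bound with no assumption on the coefficients.

### 1.4 Organization

Section 2 collects the tools. Section 3 proves the main theorem, and Section 4 adapts it to truth tables. Section 5 gives the consequences for explicit solutions, and Section 6 lists open problems.

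## 2. PRELIMINARIES

The output value $1$ means TRUE. Logarithms are base 2, and $[m]=\{1,\dots,m\}$.

**Definition 1.** *A* dual solution of degree $d$ *for $f$ is a map $w:\{0,1\}^n\to\mathbf Z^{\ge0}$, not identically zero, such that $\sum_x w(x)f(x)q(x)=0$ for every monomial $q$ of degree at most $d$.*

**THEOREM 2** ([3, 17]). *$f$ has a dual solution of degree $d$ if and only if $\mathrm{thr}(f)>d$.*

Our variables will be grouped into blocks called *cells*.

**Definition 3.** *A real function has* cell degree *at most $R$ if it is a sum of functions that each depend on at most $R$ cells. We write $\mathrm{thr}^*(f)$ for the least cell degree of a function that sign-represents $f$.*

Clearly $\mathrm{thr}^*(f)\le\mathrm{thr}(f)$. The next fact is standard; see [16].

**FACT 4.** *Let $g:\{0,1\}^M\to\mathbf R$ have degree at most $R$, where $M\ge2R^2$. Let $q(k)$ be the average of $g$ over the inputs of Hamming weight $k$, and let $H=\max_{k\in\{0,\dots,M\}}|q(k)|$. Then $|q(1)-q(0)|\le 4R^2H/M$.*

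PROOF. By symmetrization [14], $q$ agrees with a polynomial of degree at most $R$. Let $D=\max_{[0,M]}|q'|$. Then $|q|\le H+D/2$ on $[0,M]$, so Markov's inequality gives $D\le(2R^2/M)(H+D/2)$. Hence $D\le4R^2H/M$. $\square$

**Definition 5.** *A* rule system *is a set $\mathcal R\subseteq(\{0,1\}^a)^4$. Its elements $(u,v,w,z)$ are* rules*. We call $u,v,w$* names*; the string $z$ is auxiliary.*

- *A* ranking *is an injection $r:\{0,1\}^a\to\{1,2,\dots\}$ such that $r(u)<\max\{r(v),r(w)\}$ for every rule.*
- *A* closed set *is a nonempty set $U$ of names such that every $u\in U$ has a rule $(u,v,w,z)$ with $v,w\in U$.*

A system with no closed set has a ranking. To see this, start with the set $W$ of all names. While $W$ is nonempty, some $u\in W$ has no rule with both $v,w\in W$. Give $u$ the rank $|W|$ and delete it from $W$.

**LEMMA 6.** *Let $A\in\mathrm{EXP}$. To every string $\xi$ and integer $t\ge2$ one can associate a rule system $\mathcal R$ such that:*

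1. *If $\xi\notin A$, then $\mathcal R$ has a ranking.*
2. *If $\xi\in A$, then $\mathcal R$ has a closed set, and every closed set has more than $t$ elements.*

*We may take $a=\mathrm{poly}(|\xi|,\log t)$, with $\mathcal R$ defined by a 3-CNF formula computable in time $\mathrm{poly}(|\xi|,\log t)$. If $A\in\mathrm P$ and $t$ is constant, we may instead take $a=O(\log|\xi|)$, with membership in $\mathcal R$ decidable in space $O(\log|\xi|)$.*

PROOF. Let $A$ be decided in time $T\ge|\xi|$. The standard tableau construction [12, 8, 18] gives a monotone circuit, with constant inputs and gates of fan-in two, whose output gate $o$ has value 1 exactly when $\xi\in A$. Its gates have labels of length $O(\log T)$. The type and predecessors of a gate are computable in time $\mathrm{poly}(|\xi|,\log T)$, and in logarithmic space when $T$ is polynomial.

Ignore $z$ for now, and create the following rules:

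- $(u,v,w)$ for each gate $u=v\wedge w$;
- $(u,v,v)$ and $(u,w,w)$ for each gate $u=v\vee w$;
- $(u,o,o)$ for each constant gate $u$ of value 1.

If $o$ has value 1, then the gates of value 1 form a closed set. Conversely, let $U$ be closed. By induction in topological order, every gate of $U$ has value 1. The earliest gate of $U$ must be a constant, and its rule puts $o$ in $U$.

Next attach a counter $i\in\mathbf Z_{t+1}$ to each name, and replace each rule $(u,v,w)$ by all the rules $((u,i),(v,i+1),(w,i+1))$. A closed set of the new system projects to a closed set of the old one. An old closed set $U$ gives the new closed set $U\times\mathbf Z_{t+1}$. Every new closed set contains all $t+1$ counter values. This proves (1) and (2).

For $A\in\mathrm P$, take $z=0$. In general, let $z$ list the gate values of a small circuit that recognizes the triples above, and pad all four strings with zeros to a common length. $\square$

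## 3. HARDNESS FOR DNF FORMULAS

**THEOREM 7.** *Let $0<\epsilon<1/6$ and $A\in\mathrm{EXP}$. There is a polynomial-time algorithm that maps each string $\xi$ to a DNF formula $f$ on $n\ge|\xi|$ variables such that*

$$\xi\notin A\ \Longrightarrow\ \mathrm{thr}(f)\le n^{\epsilon},\qquad\qquad \xi\in A\ \Longrightarrow\ \mathrm{thr}(f)\ge n^{1/3-\epsilon}.$$

Linear programming computes $\mathrm{thr}(f)$ in exponential time. So both this gap problem and the exact problem are EXP-complete.

### 3.1 The construction

Fix a rule system $\mathcal R$ and integers $h,b\ge2$. We think of $h$ as a constant and of $b$ as large. Set

$$R=b^{h-1},\qquad t=b^h,\qquad M=2^{10}\,b\,R^2 .$$

Let $\mathcal T$ be the complete $b$-ary tree of depth $h$. It has at most $2R$ internal nodes. We identify its leaves both with the strings $(j_1,\dots,j_h)\in[b]^h$ and with the numbers $j\in[t]$.

The input to our function $F$ consists of $4t$ *rows* of $M$ cells each, so there are $L=4tM$ cells. A cell consists of a flag bit and some data bits, and it is *occupied* if its flag is 1. A row is *empty* if it has no occupied cell. There are three kinds of rows.

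- Each leaf $j$ has a *name row* $N_j$. Each of its cells holds a name.
- Each leaf $j$ has a *cover row* $C_j$. Each of its cells holds a quadruple $(u,v,w,z)$ and two pointers to cells of name rows.
- There are $2t$ *memory rows*, with addresses $1,\dots,2t$. Each of their cells holds a *record*, which consists of fields $0,1,\dots,b$. A field has $O(h\log b)$ bits, enough for any integer from $0$ to $\max\{2t,M\}$. Memory row $j\le t$ belongs to leaf $j$, and the other $t$ memory rows are *spare*.

After padding, all cells have the same length $\ell=4a+O_h(b\log b)$.

An input is *proper* if, for every $j$, every occupied cell of $C_j$ satisfies three conditions:

- its quadruple $(u,v,w,z)$ is a rule;
- every occupied cell of $N_j$ holds $u$;
- its two pointers lead to occupied cells that hold $v$ and $w$ respectively.

A leaf $j$ is *exposed* if $N_j$ is nonempty and $C_j$ is empty.

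A memory row is *readable* if it has exactly one occupied cell. If row $\alpha$ is readable, then $\alpha[k]$ denotes field $k$ of that cell. In the procedures below, an attempt to evaluate $\alpha[k]$ fails unless $\alpha$ is the address of a readable row.

For an address $\alpha_0$, a leaf $j$ and an index $i\in[M]$, the procedure $\mathrm{Check}(\alpha_0,j,i)$ is as follows.

1. For $s=1,\dots,h-1$, set $\alpha_s=\alpha_{s-1}[j_s]$ and require that $\alpha_s[0]=\alpha_{s-1}$.
2. Set $k=\alpha_{h-1}[j_h]$.
3. If $k\in[M]$, require that cell $k$ of $C_j$ is occupied.
4. If $k\notin[M]$ and cell $i$ of $N_j$ is occupied, require that $j[0]=\alpha_{h-1}$.

The address $\alpha_0$ is a *valid root* if $\mathrm{Check}(\alpha_0,j,i)$ succeeds for all $j$ and $i$. A leaf $j$ *passes* if starting at address $j$ and applying the map $\alpha\mapsto\alpha[0]$ exactly $h$ times yields a valid root. Finally,

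$$F(x)=1\iff x\text{ is proper and every exposed leaf passes.}$$

**CLAIM 8.** *If some leaf passes, then every exposed leaf passes.*

PROOF. Let $\alpha_0$ be a valid root, let $j$ be exposed, and let cell $i$ of $N_j$ be occupied. Since $C_j$ is empty, $\mathrm{Check}(\alpha_0,j,i)$ can succeed only by verifying $j[0]=\alpha_{h-1}$. It also verifies $\alpha_s[0]=\alpha_{s-1}$ for $1\le s<h$. So $h$ steps from $j$ lead to $\alpha_0$. $\square$

We will prove the following two lemmas.

**LEMMA 9.**

1. *If $\mathcal R$ is defined by a 3-CNF formula, then a CNF formula for $F$ can be written down in time $\mathrm{poly}(a)\cdot b^{O(h^2)}$.*
2. *If $\mathcal R$ has a ranking, then $\mathrm{thr}^*(F)=O(h)$, with an absolute implied constant.*
3. *If both hypotheses hold, then $\mathrm{thr}(F)\le a+O(h^2\log b)$.*

**LEMMA 10.** *There is a number $b_0(h)$ such that the following holds for all $b\ge b_0(h)$. If $\mathcal R$ has a closed set, and every closed set has more than $t$ elements, then $\mathrm{thr}^*(F)>R$.*

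**Proof of Theorem 7:** Choose $h$ so that $\frac{h-1}{3h+1}\ge\frac13-\epsilon$ and $\frac{2}{3h-1}\le\epsilon$. Let $b$ be a sufficiently large fixed power of $|\xi|+2$. Take $\mathcal R$ from Lemma 6 with $t=b^h$, so that $a\le b$. The number of variables is $n=L\ell=2^{12}b^{3h-1}\ell$, and hence $b^{3h-1}\le n\le b^{3h+1}$.

Let $f$ be the negation of the CNF formula from Lemma 9. Negation does not change threshold degree. If $\xi\notin A$, then $\mathrm{thr}(f)\le b^2\le n^\epsilon$ by Lemma 9. If $\xi\in A$, then $\mathrm{thr}(f)>b^{h-1}\ge n^{1/3-\epsilon}$ by Lemma 10. $\square$

### 3.2 Proof of Lemma 9

Properness is a conjunction of conditions that each involve at most two cells. (For each pointer, use one condition for each possible value of the pointer.) When $\mathcal R$ is defined by a 3-CNF formula, these conditions can be written as $\mathrm{poly}(a,L)$ clauses of width $O(h\log b)$, by comparing names one bit at a time. Let $Q_0$ be the number of violated conditions, or of violated clauses in the 3-CNF case.

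Now fix a leaf $j$. It passes exactly when the following procedure succeeds for all $j'$ and $i$: climb $h$ steps from $j$ to an address $\alpha_0$, and then run $\mathrm{Check}(\alpha_0,j',i)$. Each such procedure reads $O(h)$ fields and at most one further flag.

A *trace* describes a possible partial run of the procedure. It lists, for each field read so far, the occupied cell that supplied it and the value found. It also lists the value of the further flag, if that has been read. A trace determines a term $T$, which asserts that the listed memory cells are occupied and that all listed values are correct. This term has $O(h^2\log b)$ literals and involves $O(h)$ cells. We form two kinds of *tests*:

- "$T\Rightarrow$ row $\alpha$ is readable," if the next action after the trace is to read from the memory row $\alpha$;
- "$T\Rightarrow$ FALSE," if the trace ends in a violated requirement or an attempt to read from a nonexistent address.

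As long as the rows consulted are readable, the only traces whose terms hold are the initial segments of the actual run. Therefore the procedure succeeds if and only if all its tests hold. So "$j$ passes" is a conjunction of $b^{O(h^2)}$ tests.

**Part 1.** Let $y_1,\dots,y_M$ be the flags of row $\alpha$. A test of the first kind is the conjunction of the clause $\neg T\vee y_1\vee\dots\vee y_M$ and the clauses $\neg T\vee\neg y_k\vee\neg y_{k'}$ for $k\neq k'$. A test of the second kind is the clause $\neg T$. This gives a CNF formula for "$j$ passes."

The formula for $F$ consists of the properness clauses together with all clauses

$$\neg y\ \vee\ \bigvee(\text{flags of }C_j)\ \vee\ D .$$

Here $j$ is a leaf, $y$ is a flag of $N_j$, and $D$ is a clause of "$j$ passes."

**Parts 2 and 3.** Represent the two kinds of tests by the polynomials $T\cdot(y_1+\dots+y_M-1)^2$ and $T$. Let $Q_j$ be the sum of these over all tests for $j$. Then $Q_j$ takes nonnegative integer values and vanishes exactly when $j$ passes.

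Number the cells of the name rows $\pi=1,\dots,tM$. Let $y_\pi$, $u_\pi$ and $j(\pi)$ be the flag, name and leaf of cell $\pi$. Given a ranking $r$, set

$$p=1+\sum_{\pi}y_\pi\,K^{\,tM\cdot r(u_\pi)+\pi}\,\bigl(1-2Q_{j(\pi)}\bigr)-\Lambda Q_0 .$$

Here $K>1+tM\max_{j,x}|1-2Q_j(x)|$, and $\Lambda$ is large enough to make $p$ negative on all improper inputs.

Consider a proper input. If no name cell is occupied, then $p=1=F$. Otherwise the occupied name cells have distinct exponents; let $\pi$ have the largest. Since $|1-2Q_j|\ge1$ always, the term of $\pi$ determines the sign of $p$. So $p>0$ if $j(\pi)$ passes, and $p<0$ if it does not.

The name $u_\pi$ has the highest rank among the names in occupied name cells. An occupied cell of $C_{j(\pi)}$ would point to a name of higher rank, so $j(\pi)$ is exposed. By Claim 8, $F=1$ exactly when $j(\pi)$ passes. Thus $p$ sign-represents $F$.

The factor in front of $1-2Q_{j(\pi)}$ depends on $a+1$ bits of a single cell. Both degree bounds follow. $\square$

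### 3.3 Proof of Lemma 10

Let $U$ be a closed set. Suppose that $p$ has cell degree at most $R$ and sign-represents $F$. Permuting the cells within a memory row does not change $F$. By averaging, we may assume that it does not change $p$ either.

Let $\Omega$ be the set of proper inputs in which all unoccupied cells are all-zero, and the occupied cells of each name row hold one common name, which belongs to $U$. Let $\mu=\max_{x\in\Omega}|p(x)|>0$. We will describe a walk in $\Omega$. The first claim supplies its starting point and the second supplies its moves.

**CLAIM 11.** *Some $x^0\in\Omega$ has at most $3R$ occupied cells and satisfies $|p(x^0)|\ge\mu\,(2L+1)^{-3R}$.*

**CLAIM 12.** *Let $x\in\Omega$, and let $\tau$ be any content of an occupied cell.*

1. *(Appending.) If a row is empty, then one can put $\tau$ into some nonempty set of its cells so that $|p|$ is multiplied by at least $1/2$.*
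2. *(Toggling.) Suppose that a memory row contains $k\in\{0,1\}$ copies of $\tau$ and nothing else. Then at least one of the following holds.*
   - *Success: changing to $1-k$ copies preserves the sign of $p$ and multiplies $|p|$ by at least $2^{-1/b}$.*
   - *Fault: changing to some other number of copies multiplies $|p|$ by more than $2^7$.*

**Proof of Claim 11:** Let $x\in\Omega$ attain $\mu$. For a set $B$ of cells, obtain $x_B$ from $x$ by zeroing every cell outside $B$, and also every occupied cover cell that points to a cell outside $B$. Then $x_B\in\Omega$.

Each cell of $x_B$ depends on at most three coordinates of the indicator vector of $B$. Hence $g(B)=p(x_B)$ is a multilinear polynomial of degree at most $3R$ in that vector. The coefficient of the monomial indexed by $E$ is $\sum_{B\subseteq E}(-1)^{|E\setminus B|}g(B)$. Evaluating $g$ at the set of all cells gives

$$\mu\le\sum_{s\le3R}\binom Ls2^s\max_{|B|\le3R}|g(B)|\le(2L+1)^{3R}\max_{|B|\le3R}|g(B)|.\qquad\square$$

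**Proof of Claim 12:** Fix all other rows. Put $\tau$ in a set $B$ of cells of the given row, and zero in its remaining cells. Then $p$ is a polynomial of degree at most $R$ in the indicator vector of $B$. With $q$ and $H$ as in Fact 4,

$$|q(1)-q(0)|\le\frac{4R^2H}{M}=\frac{H}{2^8b}.$$

For part 1, if $H>|q(0)|$ then $|q(k)|>|q(0)|$ for some $k\ge1$. Otherwise $|q(1)|\ge|q(0)|/2$. In both cases some nonempty set $B$ does at least as well as the average.

For part 2, the symmetry of $p$ means that its value at any $B$ is exactly $q(|B|)$. If $H>2^7|q(k)|$, we have a fault. Otherwise $q(1-k)/q(k)\ge1-\frac1{2b}\ge2^{-1/b}$, which is a success. $\square$

**The walk.** Besides the current input, we maintain a set of *retired* memory rows and a *home* for each node of $\mathcal T$. The home of leaf $j$ is always memory row $j$. The homes of the internal nodes are distinct spare rows that are not retired.

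A spare row is *fresh* if it has never been a home and is not retired. A leaf is *fresh* if its name row and cover row are empty and its home is not retired.

A node is *active* if it is internal or is an exposed leaf. Each active node has an *intended record*, defined as follows.

- Field 0 is the address of the parent's home.
- If the $k$th child is internal, field $k$ is the address of that child's home.
- If the $k$th child is a leaf $j$ with $C_j$ nonempty, field $k$ is the index of the first occupied cell of $C_j$.
- All remaining fields are 0.

An active node is *stale* unless its home contains exactly one copy of its intended record and nothing else.

Start at $x^0$. Retire all nonempty memory rows, give every internal node a fresh spare row as its home, and append some name from $U$ to the name row of a fresh leaf. Then repeatedly perform the first applicable step below.

- **Cover.** Suppose that some exposed leaf $j$ has a retired home. Let $u$ be its name, and choose a rule $(u,v,w,z)$ with $v,w\in U$. Append $v$ and $w$ to the name rows of two fresh leaves. Then append the rule to $C_j$, with pointers to one copy of $v$ and one copy of $w$.
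- **Repair.** Suppose that some node is stale. Toggle its home: try to erase the record there if there is one, and otherwise try to write the intended record.
- **Provoke.** Choose an exposed leaf and toggle its home, trying to erase the record there.

If a toggle can succeed, we make the successful move. Otherwise we make the faulty move and retire the row. If that row was the home of an internal node, we give the node a fresh home.

Every move stays in $\Omega$. A memory row that is not retired always has at most one occupied cell, so Claim 12 applies to every toggle.

**The Provoke step is always possible and always faults.** The name rows contain at least one and at most $t$ distinct names. If no leaf were exposed, properness would make these names a closed set, which is impossible. So an exposed leaf exists.

When the first two steps do not apply, every active node has its intended record in its home. By the definition of Check, the home of the root of $\mathcal T$ is then a valid root and every exposed leaf passes. So $F=1$. Erasing the record of an exposed leaf stops that leaf from passing and gives $F=-1$. A success preserves the sign of $p$, so this toggle faults.

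**Counting the steps.** Suppose that $\phi$ faults have occurred so far. At most $3R+\phi$ rows are retired. No leaf is covered twice, so the number $c$ of Cover steps is at most $3R+\phi$. The number of appends is therefore at most

$$1+3c\le10R+3\phi. \tag{1}$$

To count successes, assign a *debt* to each active node whose home is not retired. The debt is 0 if the node is not stale, 1 if its home is empty, and 2 if its home contains a wrong record. The total debt behaves as follows.

- Initially it is at most $2R+(3R+1)\le6R$.
- Each success occurs in a Repair step and lowers it by 1.
- A fault affects only one node, its parent and its children, so it raises the total by at most $2(b+2)$.
- A Cover step raises it by at most 4: at most 2 for the parent of the covered leaf, and 1 for each of the two new leaves.

For $b\ge18$, the number of successes is thus at most

$$6R+2(b+2)\phi+4c\ \le\ 18R+(2b+8)\phi\ \le\ b\,(R+3\phi). \tag{2}$$

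By (1), (2) and Claim 12, the current input $x$ satisfies

$$\log\frac{|p(x)|}{|p(x^0)|}\ \ge\ 7\phi-(10R+3\phi)-(R+3\phi)\ =\ \phi-11R .$$

Since $x\in\Omega$, we have $|p(x)|\le\mu$. Claim 11 now gives

$$\phi\le11R+3R\log(2L+1)=O(hR\log b).$$

For $b\ge b_0(h)$ this is at most $bR/4=t/4$.

It follows that at most $3R+1+2c\le10R+t/2$ leaves are not fresh, and at most $5R+t/4$ spare rows are not fresh. For large $b$ both numbers are below $t-2$. So the walk never lacks a fresh leaf or row, and it continues forever.

On the other hand, each step is a Cover step, a success or a fault, and we have bounded the number of each. This contradiction proves Lemma 10. $\square$

## 4. HARDNESS FOR TRUTH TABLES

**THEOREM 13.** *Fix a constant $\kappa\ge1$. Given the truth table of a function $f$ and an integer $d$, it is P-complete under logspace reductions to distinguish $\mathrm{thr}(f)\le d$ from $\mathrm{thr}(f)>\kappa d$.*

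PROOF. Membership in P follows from linear programming. For hardness, let $A\in\mathrm P$. Take $h=2$, let $b\ge b_0(2)$ be a constant, and build $F$ from the logspace version of Lemma 6 with $t=b^2$. Then $F$ has a constant number $L$ of cells, each of length $\ell=O(\log|\xi|)$. By Lemmas 9 and 10 there is an absolute constant $c_1$ such that $\mathrm{thr}^*(F)\le c_1$ if $\xi\notin A$, and $\mathrm{thr}^*(F)>b$ if $\xi\in A$.

We convert cell degree to ordinary degree using the usual construction of resilient functions from codes [7]. Let $G$ be an $\ell\times8\ell$ matrix over $\mathbf F_2$ in which every nontrivial combination of rows has weight at least $\ell$.

In a random Toeplitz matrix, each nontrivial combination of rows is uniformly distributed. It therefore has weight below $\ell$ with probability at most $2^{-3\ell}$. So a suitable Toeplitz matrix exists, and exhaustive search finds one in space $O(\ell)$. Define

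$$f(z_1,\dots,z_L)=F(Gz_1,\dots,Gz_L),\qquad z_i\in\mathbf F_2^{8\ell}.$$

This function has $O(\log|\xi|)$ variables, and its truth table is computable in logarithmic space. We claim that

$$\ell\cdot\mathrm{thr}^*(F)\le\mathrm{thr}(f)\le8\ell\cdot\mathrm{thr}^*(F).$$

The upper bound holds because a function of $k$ cells becomes a function of $8\ell k$ bits.

For the lower bound, take a sign-representation of $f$ of degree $D$, and average it over all translations of each $z_i$ by $\ker G$. Since $G$ is onto, the result is a sign-representation of $F$, viewed as a function of $(Gz_1,\dots,Gz_L)$. A Fourier character survives the averaging only if its part in each block lies in the row space of $G$. Each nonzero part then has weight at least $\ell$, so the character involves at most $D/\ell$ cells. This proves the claim.

Now take $d=8c_1\ell$ and $b\ge8c_1\kappa$. $\square$

## 5. THE LIMITS OF EXPLICIT SOLUTIONS

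We use a deliberately broad notion of explicitness.

**Definition 14.** *A map $w:\{0,1\}^n\to\mathbf Z$ is* $S$-explicit *if some circuit of size $S$, given $x$ and an index $i$ in binary, outputs the sign and the $i$th bit of $w(x)$. The circuit may use oracle gates for a fixed PSPACE-complete language. A multilinear integer polynomial is $S$-explicit if its table of coefficients is.*

The circuit may depend arbitrarily on the function being studied, and the values may have exponentially many bits. With $S=\mathrm{poly}(n)$, the definition allows exponentially long sums and products, and determinants of exponential size. After clearing denominators, it covers the dual solution of [17], which is given by Cramer's rule.

**THEOREM 15.** *Let $0<\epsilon<1/6$ and assume $\mathrm{EXP}\ne\mathrm{PSPACE}$. There is a constant $k$ such that, for every polynomial $S$, infinitely many DNF formulas $f$ of size at most $n^k$ satisfy (1) below, and infinitely many satisfy (2).*

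1. *$\mathrm{thr}(f)\ge n^{1/3-\epsilon}$, but $f$ has no $S(n)$-explicit dual solution of degree $\lfloor n^\epsilon\rfloor$.*
2. *$\mathrm{thr}(f)\le n^{\epsilon}$, but $f$ has no $S(n)$-explicit sign-representation of degree less than $n^{1/3-\epsilon}$.*

*Conversely, if $\mathrm{EXP}=\mathrm{PSPACE}$, then every nonconstant DNF formula $f$ of size $s$ has a $\mathrm{poly}(n,s)$-explicit sign-representation of degree $\mathrm{thr}(f)$ and a $\mathrm{poly}(n,s)$-explicit dual solution of degree $\mathrm{thr}(f)-1$.*

PROOF. Apply Theorem 7 to an EXP-complete language $A$, and let $n^k$ bound the size of the resulting formulas. Suppose that for some $S$ only finitely many of them satisfy (1). By Theorem 2, for all sufficiently long $\xi$ we then have $\xi\in A$ if and only if $f$ has an $S(n)$-explicit dual solution of degree $\lfloor n^\epsilon\rfloor$.

This condition can be decided in polynomial space. Enumerate the circuits of size $S(n)$, and check Definition 1 for each. Iterated addition of integers takes space logarithmic in the length of its input. Here that input has exponential length, and each of its bits can be recomputed in polynomial space. Hence $A\in\mathrm{PSPACE}$, a contradiction.

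The argument for (2) is the same, except that we check the degree and the inequalities $p(x)f(x)>0$.

For the converse, an exponential-time linear programming algorithm produces integer solutions of both kinds. If EXP = PSPACE, each bit of its output is computable in polynomial space from the formula and the position of the bit. $\square$

**COROLLARY 16.** *Let $m(f)$ be an integer measure computable in polynomial space from a DNF formula for $f$. Suppose that for some constant $c$, all DNF formulas on sufficiently many variables satisfy*

$$m(f)\le(\mathrm{thr}(f)+\log n)^c\qquad\text{and}\qquad\mathrm{thr}(f)\le(m(f)+\log n)^c .$$

*Then $\mathrm{EXP}=\mathrm{PSPACE}$.*

PROOF. Choose $\epsilon<1/6$ with $c^2\epsilon<1/3-\epsilon$. The two cases of Theorem 7 give $m(f)=O(n^{c\epsilon})$ and $m(f)=\Omega(n^{(1/3-\epsilon)/c})$ respectively. So $m$ separates them for large $n$. $\square$

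Sensitivity, block sensitivity, certificate complexity, decision tree depth and exact real degree are all computable in polynomial space. So is every measure computable from the truth table in polylogarithmic space. Unless EXP = PSPACE, no measure of this general kind characterizes threshold degree, even for DNF formulas.

## 6. CONJECTURES AND FUTURE WORK

- Our gap is optimal for DNF formulas, but constant-depth circuits can have threshold degree $n^{1-\epsilon}$ [22]. We conjecture that for such circuits it is EXP-complete to distinguish degree $n^\epsilon$ from degree $n^{1-\epsilon}$. Our proof does not give this, because it uses at least $R$ rows of at least $R^2$ cells each.
- How hard is it to approximate the *approximate* degree of a formula within a constant factor? Explicit dual solutions are a main tool for that measure too [6]. Our upper bound uses values of vastly different magnitudes, so it says nothing about approximation.
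- What happens for monotone DNF formulas, where degree 1 can be recognized in polynomial time [19]? What happens for read-once formulas? Explicit dual solutions may always suffice for the latter.
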